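\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{\bf Exact Embedding of Smooth Input-Affine Reachability Games into Decoupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability certifies the safety of nonlinear systems under disturbance, at a grid cost that is exponential in the state dimension. Decoupled systems have been proposed as a class on which this cost can be avoided with no loss of accuracy. They consist of independent subsystems that must all be in their targets at the same time. In this paper, we show that this class is already universal. Take any two-player game, in any dimension, with smooth input-affine dynamics, box-constrained inputs and a smooth target function. On a compact set of states and horizons, its value function is \emph{exactly} an affine section of the value function of a decoupled game with Lipschitz data and subsystems of dimension at most four. An exact method for such decoupled games is therefore an exact method for all of these coupled ones. For data of H\"older class $\mathcal C^r$ on $\R^n$, $r\ge1$, the least sufficient dimension of input-affine Lipschitz subsystems lies between $n/r$ and $\max\{4,n/r+2\}$. We also give an example in which the reconstruction formula of Chen and Tomlin labels unsafe states as safe.
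\end{abstract}

\section{Introduction}

Safety questions for aircraft, robots and other controlled systems are often posed as games. Player 1 tries to keep the state out of a target set of failures, and Player 2 tries to force it in. The states from which Player 2 succeeds form the backward reachable set. This is a sublevel set of a value function, which solves a Hamilton-Jacobi (HJ) equation \cite{Barron90,Mitchell05,Hirsch26a}. Grid methods for this equation accept general nonlinear dynamics, but only a few state variables.

Much work has gone into lowering the dimension. Projections \cite{Mitchell03} and methods that treat coupling terms as disturbances \cite{Chen16,Li19} apply to coupled systems, but are conservative. Exact decompositions are known, under additional hypotheses, for unions of targets \cite{Festa14}, self-contained subsystems \cite{Chen18} and composite tasks \cite{Hirsch26b}.

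Chen and Tomlin \cite{CT15} singled out decoupled systems, whose subsystems share no states or inputs and whose target is the intersection of the subsystem targets. They proposed to recover the full value function exactly from one HJ equation per subsystem. Their algorithm is correct when Player 1 has no input. In general it fixes the time of failure before Player 1 acts, a step that is known to lose states \cite{Mitchell07}; Section \ref{sec:relay} gives a decoupled counterexample. One may still hope that the value functions of decoupled systems are special enough to admit some other exact method.

This paper shows that they include those of all smooth input-affine games with box-constrained inputs. On compact sets of states and horizons, every such game embeds exactly into a decoupled game with Lipschitz subsystems of dimension at most four (Theorem \ref{thm:main}). For polynomial games, copies of one fixed subsystem suffice, up to a scale factor (Corollary \ref{cor:one}). For data of finite smoothness, a lower bound determines the required dimension of input-affine subsystems up to an additive constant (Theorem \ref{thm:lower}). The closest construction we know of is \cite{Chen16}, which reaches decoupled form by handing the coupling variables to the adversary, and so loses exactness. We hand them to Player 1 and let Player 2 audit them.

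Several ingredients are borrowed. The input that freezes the dynamics is adapted from \cite{Mitchell05}, the use of integrators from Shannon \cite{Shannon41}, and the pattern of claims and challenges from alternating computation \cite{CKS81}. The lower bound is the entropy argument for superpositions of Vitushkin and of Kolmogorov and Tikhomirov \cite{Vitushkin54,KT59}. The auxiliary Lemma \ref{lem:smooth} uses the idea, from \cite{KT59} and also exploited in \cite{YZ20}, that a smooth function carries a bounded amount of new information per grid cell.

\section{Problem Formulation}

Throughout, a \emph{game} on $\R^n$ consists of a target function $l:\R^n\to\R$ and dynamics
\begin{equation}\label{eq:dyn}
\dot z=g_0(z)+\sum_{k=1}^{p}g_k(z)u_k+\sum_{k=p+1}^{p+q}g_k(z)d_k .
\end{equation}
Player 1 chooses $u$ and Player 2 chooses $d$. The inputs are measurable with entries in $[-1,1]$; other compact intervals reduce to this case by an affine substitution. The function $l$ and the entries $g_{jk}$ of the fields $g_k$ are bounded and Lipschitz. Time runs forward from $0$, $|\cdot|$ is the maximum norm, and $a_+=\max\{a,0\}$.

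A \emph{strategy} is a nonanticipative map from the opponent's inputs to one's own: inputs that agree almost everywhere up to a time receive responses that do the same. If $\xi$ denotes the trajectory from $z$ under $u$ and $\gamma[u]$, the value function is
\begin{equation}\label{eq:value}
V(t,z)=\inf_{\gamma}\ \sup_{u(\cdot)}\ \min_{s\in[0,t]}l(\xi(s)),
\end{equation}
where $\gamma$ ranges over the strategies of Player 2. The backward reachable set of $\{l\le0\}$ within time $t$ is $\{V(t,\cdot)\le0\}$ \cite[Theorem 1]{Hirsch26a}.

\begin{defn}
\textbf{Decoupled game.} A game is decoupled if its state splits into subsystems, each with its own inputs and its own dynamics of the form \eqref{eq:dyn}, and its target function is $\max_i l_i$, where $l_i$ is a bounded Lipschitz function of the state of subsystem $i$. Its \emph{width} is the largest dimension of a subsystem.
\end{defn}

Every such game satisfies the assumptions of \cite{CT15}.

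\begin{defn}
\textbf{Section.} Let $T>0$ and let $Z\subset\R^n$ be compact. A game with value $V$ is a section, on $[0,T]\times Z$, of a game with value $W$ if there are a horizon $T'$ and an affine map $\iota$ such that
\[
V(t,z)=W(T',\iota(t,z))\qquad\text{for all }(t,z)\in[0,T]\times Z .
\]
\end{defn}

For real $r\ge1$, put $\nu=\lceil r\rceil-1$. Let $\mathcal C^r$ be the Banach space of functions on $\R^n$ whose derivatives up to order $\nu$ are bounded and whose derivatives of order $\nu$ are H\"older with exponent $r-\nu$. Thus $\mathcal C^1$ means bounded and Lipschitz. Cutting off $l$ and $g_{jk}$ far away does not change $V$ on $[0,T]\times Z$, so $C^\infty$ functions may be taken to lie in every $\mathcal C^r$. Our goal is to estimate $m^*(n,r)$, the least $m$ such that every game with $l,g_{jk}\in\mathcal C^r$ is a section, on every $[0,T]\times Z$, of a decoupled game of width at most $m$.

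\begin{rem}
It matters that $\iota$ is affine, since an arbitrary map could store $V(t,z)$ in a coordinate. Our $\iota$ writes $t/T,z_1,\dots,z_n$ into $n+1$ different subsystems and sets all other coordinates to constants. We do not decouple \eqref{eq:dyn} by a change of variables; the decoupled game has more states than the original one.
\end{rem}

\section{Solution}

\subsection{HJ Reachability: Full Formulation}

We need one fact about general games. Evans and Souganidis \cite{ES84} proved that the lower and upper values coincide for a fixed-horizon game with compact input sets, bounded Lipschitz dynamics and a bounded Lipschitz running payoff, provided that the minimum and maximum in the Hamiltonian commute. They commute for \eqref{eq:dyn}, because $u$ and $d$ enter separately. For $t>0$, the quantity $-\lambda^{-1}\log\int_0^t e^{-\lambda l(\xi(s))}ds$ is a monotone function of such a payoff. It tends to $\min_s l(\xi(s))$ as $\lambda\to\infty$, uniformly in the inputs, since the functions $l\circ\xi$ are uniformly Lipschitz. Hence
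\begin{equation}\label{eq:upper}
V(t,z)=\sup_{\alpha}\ \inf_{d(\cdot)}\ \min_{s\in[0,t]}l(\xi(s)),
\end{equation}
where $\alpha$ ranges over the strategies of Player 1. We may thus bound a value from either side by exhibiting a strategy.

\subsection{HJ Reachability: Decoupled Formulation}

The embedding has three parts. Lemma \ref{lem:audit} moves all coupling from the dynamics into a terminal payoff. Lemma \ref{lem:readout} shows that an intersection of targets can evaluate a terminal payoff given by a formula. Lemma \ref{lem:smooth} supplies formulas for smooth functions.

\begin{defn}
\textbf{Front end.} A front end is a family of independent subsystems of the form \eqref{eq:dyn}. Subsystem $i$ has \emph{registers} $x_i$ and a scalar \emph{clock} $\theta_i$ that starts at $0$. We require that $\rho_i(s):=\theta_i(s)-s\in[0,2]$ for all inputs, and that $\dot x_i=0$, $\dot\theta_i=1$ wherever $\theta_i\ge3$. The \emph{outcome} is $(x,\rho)$, where $x$ lists the registers at time $3$ and $\rho=\max_i\rho_i(3)$.
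\end{defn}

We build a front end for a given game and $T=1$. Fix $A\ge1+\sup|l|$ that also bounds every $|g_{jk}|$, and the Lipschitz constants in time of $l$ and $g_{jk}$ along all trajectories. Put
\[
\chi(\theta)=(1-|\theta-2|)_+,\qquad \omega(\theta)=2\chi(2\theta+1).
\]
Both have integral $1$, and their supports are $[1,3]$ and $[0,1]$. Let $\mathcal K=\{0\}\cup\{p+1,\dots,p+q\}$. There are three kinds of subsystems.

\begin{itemize}
\item The \emph{bid} has registers $(t,c)$, with $\dot t=0$, $\dot c=A\omega(\theta)U_0$ and $\dot\theta=1$. Player 1 chooses $U_0\in[-1,1]$.
\item For $k\in\mathcal K$, a \emph{reference} has $\dot\beta_k=\chi(\theta)d_k$ and $\dot\theta=1$. Here $d_0\equiv1$, and Player 2 chooses the other $d_k\in[-1,1]$.
\item For each of the $N_c=n(p+q+1)$ pairs $i=(j,k)$ with $1\le j\le n$, $0\le k\le p+q$, a \emph{cell} has dynamics
\begin{equation}\label{eq:cell}
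\begin{aligned}
\dot a_i&=A\omega(\theta_i)U_i^a+A\chi(\theta_i)v_i^a, &\qquad \dot b_i&=\chi(\theta_i)v_i^b,\\
\dot w_i&=a_i\chi(\theta_i)v_i^b, & \dot\theta_i&=1+\chi(\theta_i)\delta_i .
\end{aligned}
\end{equation}
Player 1 chooses $U_i=(U_i^a,U_i^b)\in[-1,1]^2$ and Player 2 chooses $D_i^+,D_i^-\in[0,1]^2$. The net input is $v_i=U_i-D_i^++D_i^-$, and $\delta_i$ is the sum of the four entries of $D_i^\pm$.
\end{itemize}

A cell is an integrator, $dw=a\,db$, driven by Player 1. Player 2 can freeze it, but any interference is recorded in the clock. We always have $|a_i|\le3A$, so we may clip the factor $a_i$ in \eqref{eq:cell} to make the dynamics bounded. The initial state for $(t,z)$ stores $t$ in the bid, has $w_{j0}=z_j$, and is zero elsewhere.

The simulated state is $\hat z$, with $\hat z_j=\sum_k w_{jk}$. Define two errors and a payoff by
\begin{equation}\label{eq:Phi}
\begin{aligned}
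e_1&=\max\Big\{\max_{j,k}|a_{jk}-g_{jk}(\hat z)|,\ \max_{j,\,1\le k\le p}|b_{jk}-b_{1k}|,\ c-l(\hat z)-A(b_{10}-t)_+\Big\},\\
e_2&=\max_{j,\,k\in\mathcal K}|b_{jk}-\beta_k|,\\
\Phi(x,\rho)&=c-K\max\{e_1,\ e_2-3N_c\rho\}.
\end{aligned}
\end{equation}
Here $K=1+C_1\Lip(l)$ and $C_1=(p+q+1)(3A+1)\exp(\sum_k\Lip(g_k))$. Note that $e_1\ge0$, so $\Phi\le c$.

\begin{lem}\label{lem:audit}
Let $t\in[0,1]$, $z\in\R^n$ and $\epsilon\in(0,1)$. In this front end, Player 2 has a strategy that ensures $\Phi\le V(t,z)+\epsilon$, and Player 1 has one that ensures $\Phi\ge V(t,z)-\epsilon$.
\end{lem}

\begin{proof}
Write $V=V(t,z)$. Take $\epsilon$-optimal strategies $\gamma$ in \eqref{eq:value} and $\alpha$ in \eqref{eq:upper}, and extend their responses by zero on $(t,1]$.

\textbf{Player 2.} The bid $c$ is final at time $1$. If $c\le V+\epsilon$, any play will do. Otherwise put $\eta=(c-V-\epsilon)/K>0$.

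Player 2 begins with all $D_i^\pm=0$, so every clock shows $s$. The map $\tau=\beta_0(s)$ is a $C^1$ diffeomorphism from $(1,3)$ onto $(0,1)$. In the time variable $\tau$, Player 2 reads $u_k=U^b_{1k}$ for $1\le k\le p$ and feeds $d=\gamma[u]$ to the references. This continues until the first time in $[1,3]$ at which the current registers satisfy $\max\{e_1,e_2\}\ge\eta$. From then on, Player 2 preserves the error as follows.

\begin{itemize}
\item If $e_1\ge\eta$, Player 2 sets $D_i^\pm=(\pm U_i)_+$ in every cell. All cell registers stop, so $e_1\ge\eta$ at time $3$.
\item Otherwise $|b_{jk}-\beta_k|\ge\eta$ for some $j$ and $k\in\mathcal K$. Player 2 keeps all $D_i^\pm=0$, so $\rho=0$ and $|\dot b_{jk}|\le\chi(s)$. If $k\ne0$, Player 2 moves $\beta_k$ away from $b_{jk}$ at the full speed $\chi(s)$. If $k=0$, then $\beta_0-b_{j0}$ is nonnegative and nondecreasing. In both cases $e_2\ge\eta$ at time $3$.
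\end{itemize}
This rule is nonanticipative, and it gives $\Phi\le c-K\eta=V+\epsilon$ if the switch occurs.

Suppose it never occurs, so that $e_1,e_2<\eta$ throughout. Write $\beta_k=b_{1k}$ for $1\le k\le p$. As functions of $\tau$, the $\beta_k$ are then the primitives of $1$, $u$ and $\gamma[u]$. Each $a_{jk}$ is $A$-Lipschitz and bounded by $2A$, and each $b_{jk}-\beta_k$ starts at $0$ and is bounded by $\eta$. Integration by parts gives $|\int_0^\tau a_{jk}\,d(b_{jk}-\beta_k)|\le3A\eta$. Therefore
\[
\Big|\hat z(\tau)-z-\sum_k\int_0^\tau g_k(\hat z)\,d\beta_k\Big|\le(p+q+1)(3A+1)\eta .
\]
By Gronwall's inequality, $|\hat z-\xi|\le C_1\eta$, where $\xi$ is the trajectory of \eqref{eq:dyn} under $u$ and $\gamma[u]$. Choose $\tau\le t$ with $l(\xi(\tau))\le V+\epsilon$. At that moment $b_{10}\le\tau\le t$, so $e_1<\eta$ gives
\[
c<\eta+l(\hat z(\tau))\le K\eta+V+\epsilon=c,
\]
a contradiction.

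\textbf{Player 1.} During $[0,1]$, Player 1 sets $c=V-\epsilon$ and $a_{jk}=g_{jk}(z)$. Player 1 then runs the original game at a speed that every cell can sustain:
\[
\sigma(s)=\min\Big\{\chi(s),\ \min_i\chi(\theta_i(s))(1-\delta_i(s))_+\Big\},\qquad \tau(s)=\int_0^s\sigma .
\]
Both functions depend only on the inputs of Player 2, and do so nonanticipatively. For $k\in\mathcal K$, the relation $\bar\beta_k(\tau(s))=\int_0^s\sigma d_k$ defines a $1$-Lipschitz function on $[0,\tau(3)]$, with $\bar\beta_0(\tau)=\tau$. For $k>p$, let $\bar d_k$ be its derivative, extended by zero. Let $\bar u=\alpha[\bar d]$, let $\bar\beta_k(\tau)=\int_0^\tau\bar u_k$ for $1\le k\le p$, and let $\xi$ be the trajectory of \eqref{eq:dyn} under $\bar u,\bar d$. Player 1 steers the cells along
\[
a_{jk}(s)=g_{jk}(\xi(\tau(s))),\qquad b_{jk}(s)=\bar\beta_k(\tau(s)).
\]
Up to time $s$, these paths depend only on the inputs of Player 2 up to time $s$. They satisfy $|\dot a_i|\le A\sigma$ and $|\dot b_i|\le\sigma$, so they are realized by net inputs with $|v_i|\le(1-\delta_i)_+$. Since $|D_i^+-D_i^-|\le\min\{1,\delta_i\}$, the input $U_i=v_i+D_i^+-D_i^-$ is admissible.

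A change of variables in $\int a_{jk}\,db_{jk}$ gives $\hat z(s)=\xi(\tau(s))$. By the choice of $\alpha$ and $A$, we have $l(\xi(\tau))+A(\tau-t)_+\ge c$ for all $\tau\in[0,1]$. Hence $e_1=0$. Finally, $\chi$ is $1$-Lipschitz and $\dot\rho_i=\chi(\theta_i)\delta_i\ge0$, so $0\le\chi-\sigma\le\sum_i(\rho_i+\dot\rho_i)$, where the sum is over the cells. At time $3$,
\[
e_2\le\int_1^3(\chi-\sigma)\,ds\le3N_c\rho .
\]
Thus $\Phi=c=V-\epsilon$.
\end{proof}

The payoff $\Phi$ still involves all subsystems at once. To remove this coupling we describe it by a formula.

\begin{defn}
\textbf{Formula.} Let $\mu\ge2$. A $\mu$-formula is a function built by finitely many compositions from affine maps and \emph{gates}, which are globally Lipschitz real functions of at most $\mu$ variables. A \emph{max-min $\mu$-formula} is a function $\max_{y\in Y}\min_{y'\in Y'}F(\,\cdot\,,y,y')$, where $F$ is a $\mu$-formula and $Y,Y'$ are compact boxes.
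\end{defn}

A real Lipschitz function on a subset of Euclidean space extends to a Lipschitz function on the whole space \cite{McShane34}. We may therefore specify a gate only where it is needed. In particular, maxima, minima and products of bounded quantities are available.

\begin{lem}\label{lem:readout}
Consider a front end with at most $\mu$ registers per subsystem and a compact set of initial states. Suppose that $\Phi(x,\rho)=\max_{y\in Y}\min_{y'\in Y'}F(x,\rho,y,y')$ on its attainable outcomes, where $F$ is a $\mu$-formula that is nondecreasing in $\rho$. Then there are a horizon $T'$ and a decoupled game of width at most $\mu+1$ with the following properties. Up to time $3$, it consists of the front end and of idle subsystems with fixed initial states. From time $3$ on, Player 1 has a strategy that ensures $\min_{s\le T'}\max_i l_i\ge\Phi(x,\rho)$, and Player 2 has one that ensures the reverse inequality.
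\end{lem}

\begin{proof}
We may assume that $F$ is $\frac14$-Lipschitz in $\rho$: multiply $F$ by a small positive constant, and divide all $l_i$ by it at the end.

\textbf{Step 1: declarations.} A register with dynamics $R\,\omega(\theta-s_0)U$ and clock $\dot\theta=1$ can be set by the owner of $U$, during $[s_0,s_0+1]$, to any value within $R$ of its initial value. It is constant at other times. Using new subsystems of this kind, let Player 1 choose $y\in Y$ during $[3,4]$ and Player 2 choose $y'\in Y'$ during $[4,5]$, with one subsystem per coordinate.

During $[5,6]$, Player 1 declares the arguments of every gate of $F$, in one new subsystem per gate. Player 1 also declares a number $\tilde\rho\in[0,2]$ and an output $v$ in a further subsystem, the \emph{judge}. The ranges are large enough to contain the true values. Give the judge index $0$ and all other subsystems indices $1,\dots,N$. The new subsystems have $\rho_i=0$.

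Order the gates so that each gate argument, and the output of $F$, is an affine function of the inputs of $F$ and of earlier gate outputs. Evaluate each such affine function using $(x,\tilde\rho,y,y')$ and the outputs of the gates at their \emph{declared} arguments. Its difference from the corresponding declared number is a \emph{residual}. Let $\mathcal R$ be the largest absolute residual. Induction over the gates gives a constant $L$ with
\[
|v-F(x,\tilde\rho,y,y')|\le L\mathcal R .
\]
Let $S_1,\dots,S_J$ list the numbers $v\pm2L\cdot(\text{residual})$, and put $S_0=v-(\tilde\rho-\rho)/2$. Since
\[
v-F(x,\rho,y,y')\le L\mathcal R+\tfrac14(\tilde\rho-\rho)_+\le\max\{2L\mathcal R,\ \tfrac12(\tilde\rho-\rho)\},
\]
we have
\begin{equation}\label{eq:checks}
\min_{0\le j\le J}S_j\le F(x,\rho,y,y').
\end{equation}
If all declarations are true, then every $S_j$ equals $v=F(x,\rho,y,y')$.

Each term of a residual depends on the registers of a single subsystem. So for $j\ge1$ there are Lipschitz functions $\phi_{ij}$ with
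\[
S_j=\frac1{N+1}\sum_{i=0}^N\phi_{ij}(x_i).
\]
Choose $H$ strictly larger than all attainable values of $|\phi_{ij}|$, $|v|$ and $|S_0|$.

\textbf{Step 2: targets and clocks.} For a large $\Delta$, put $\Theta_j=(j+1)\Delta$ for $0\le j\le J$, and $T'=(J+2)\Delta$. Let the target functions be the following, clipped to $[-H,H]$:
\[
\begin{aligned}
l_0&=\min\Big\{2v-4H+|\theta_0+\tilde\rho-\Theta_0|,\ \min_{j\ge1}\big(\phi_{0j}-2NH+|\theta_0-\Theta_j|\big)\Big\},\\
l_i&=\max\Big\{4H-|\theta_i-\Theta_0|,\ \max_{j\ge1}\big(\phi_{ij}+2H-|\theta_i-\Theta_j|\big)\Big\},\qquad i\ge1 .
\end{aligned}
\]
For $i\ge1$, add the term $\kappa\psi(\theta_i)U_i'$ to $\dot\theta_i$. Here $U_i'\in[-1,1]$ is a new input of Player 1, and $\kappa=1/(8J+16)$. The function $\psi$ vanishes for $\theta\le\Theta_0$ and otherwise equals $\min\{1,(\min_j|\theta-\Theta_j|-5H)_+\}$. All clocks increase strictly, and $|\theta_i(s)-s|\le2+\Delta/8$ on $[0,T']$.

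Fix a level $\lambda\in(-H,H]$. The times at which $l_0<\lambda$ form $J+1$ nonempty open intervals, which we call \emph{gaps}. For $i\ge1$, the times at which $l_i\ge\lambda$ form $J+1$ closed intervals, which we call \emph{shifts}. During its shift $j$, a subsystem's clock is within $5H$ of $\Theta_j$ and so runs at unit speed. The intervals are therefore as follows, where $\rho_i=\rho_i(3)$.
\[
\begin{array}{l|l|l}
 &\text{center}&\text{radius}\\\hline
\text{gap }0&\Theta_0-\tilde\rho&4H+\lambda-2v\\
\text{shift }0\text{ of subsystem }i&\Theta_0-\rho_i&4H-\lambda\\
\text{gap }j\ge1&\Theta_j&2NH+\lambda-\phi_{0j}\\
\text{shift }j\ge1\text{ of subsystem }i&\text{the time when }\theta_i=\Theta_j&2H+\phi_{ij}-\lambda
\end{array}
\]
The payoff $\min_s\max_i l_i$ is at least $\lambda$ exactly when the shifts cover the gaps.

Gap $j$ lies within $D=(2N+7)H+2$ of $\Theta_j$, and $D$ does not depend on $\Delta$. Take $\Delta$ so large that all gaps and shifts lie in $(6,T')$, and that gap $j$ can meet only shifts with index $j$. Between $\Theta_{j-1}$ and $\Theta_j$, Player 1 can change $\theta_i-s$ by any amount up to $\kappa(\Delta-10H-2)/2$ in either direction. We also take $\Delta$ so large that this exceeds $2D$. Player 1 can then place the center of each shift $j\ge1$ anywhere within $D$ of $\Theta_j$.

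\textbf{Step 3: the payoff.} Suppose the shifts cover the gaps at level $\lambda$. Comparing left endpoints for $j=0$ gives
\[
\Theta_0-\rho-4H+\lambda\le\Theta_0-\tilde\rho-4H-\lambda+2v,
\]
that is, $\lambda\le S_0$. Comparing lengths for $j\ge1$ gives
\[
2NH+\lambda-\phi_{0j}\le\sum_{i=1}^N(2H+\phi_{ij}-\lambda),
\]
that is, $\lambda\le S_j$. As every $S_j$ exceeds $-H$, the payoff is always at most $\min_jS_j$. By \eqref{eq:checks}, Player 2 holds it to at most $\Phi(x,\rho)$ by choosing a minimizing $y'$ after seeing $y$.

Conversely, let Player 1 choose a maximizing $y$ and make true declarations, and take $\lambda=v\ge\Phi(x,\rho)$. Gap $0$ is covered by the shift of a subsystem with $\rho_i=\rho$. For $j\ge1$, the lengths of the shifts add up to the length of the gap, and Player 1 lays them end to end across it. The payoff is then at least $\lambda$.
\end{proof}

\begin{lem}\label{lem:smooth}
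Let $\mu\ge2$, $r\ge1$ and $r>n/\mu$. On any cube $B\subset\R^n$, every $g\in\mathcal C^r$ equals a max-min $\mu$-formula.
\end{lem}

\begin{proof}
If $\mu\ge n$, then $g$ is a gate, so assume $\mu<n$. The maximizer will claim a Taylor polynomial, and the minimizer will test it at one grid point of one scale.

\textbf{Step 1: the test.} Let $P_z(w)$ be the Taylor polynomial of $g(z+w)$ of degree $\nu=\lceil r\rceil-1$. After multiplying $g$ by a positive constant, we have
\begin{equation}\label{eq:taylor}
|g(z+w)-P_z(w)|\le h^r\qquad\text{for }z\in B,\ 0<h\le1,\ |w|\le(\nu+2)h .
\end{equation}
Identify polynomials of degree at most $\nu$ with their coefficients, and let $Y$ be a box containing all $P_z$ with $z\in B$. Let $B'=[-R,R]^n$ contain the $(\nu+1)$-neighborhood of $B$. Call $(h,\zeta)$ a \emph{node} if $h\in\{1,\frac12,\frac14,\dots\}$ and $\zeta\in B'\cap h\Z^n$. For a constant $M$ chosen below, put
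\[
\Psi=\dist\big(P(\zeta-z)-g(\zeta),\ Mh^r\Z\big)-h^r-M\big(|\zeta-z|-(\nu+1)h\big)_+ .
\]
If $P=P_z$, then $\Psi\le0$ at every node. This follows from \eqref{eq:taylor} when $|\zeta-z|\le(\nu+2)h$. Otherwise the last term subtracts at least $Mh\ge Mh^r$.

For general $P\in Y$, let $Q=P-P_z$. Let $q_h$ be the maximum of $|Q(\zeta-z)|$ over $\zeta\in h\Z^n$ with $|\zeta-z|\le(\nu+1)h$. These points contain a tensor grid with $\nu+1$ points per axis. Lagrange interpolation gives $\Lambda=\Lambda(n,\nu)$ with $|Q(w)|\le\Lambda q_h$ for $|w|\le(\nu+1)h$. In particular,
\[
|Q(0)|\le\Lambda q_h,\qquad q_h\le\Lambda q_{2h}.
\]
Let $C\ge3\cdot2^r\Lambda$ bound $q_1$ for all $z\in B$ and $P\in Y$, and put $M=2C+2$.

Suppose $Q(0)\ne0$. Then $q_h>3h^r$ for all small $h$; take the largest dyadic $h\le1$ with this property. Either $h=1$ or $q_{2h}\le3(2h)^r$, and in both cases $q_h\le Ch^r$. At a point $\zeta$ attaining $q_h$, \eqref{eq:taylor} gives
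\[
2h^r<|P(\zeta-z)-g(\zeta)|\le Mh^r/2 .
\]
Hence $\Psi>h^r\ge|Q(0)|/(C\Lambda)$ at this node. Since $Q(0)=P(0)-g(z)$, we conclude that
\begin{equation}\label{eq:maxmin}
g(z)=\max_{P\in Y}\ \inf_{\text{nodes}}\ \big[P(0)-C\Lambda\Psi_+\big],\qquad z\in B .
\end{equation}

\textbf{Step 2: one gate stores $g$.} The test needs $g(\zeta)$ only modulo $Mh^r$. Choose $\epsilon\in(0,1)$ with $r-\epsilon>n/\mu$. There are a $\mu\times n$ matrix $G$ and a constant $c_0>0$ such that
\[
|Gk|\ge c_0|k|^{1-r+\epsilon}\qquad\text{for all }k\in\Z^n\setminus\{0\}.
\]
Indeed, if the entries of $G$ are independent and uniform on $[-1,1]$, this fails for a given $k$ with probability at most $(c_0|k|^{-r+\epsilon})^\mu$. These probabilities sum to less than $1$ when $c_0$ is small. Scale $G$ and $c_0$ so that $|G\zeta|\le\eta$ on $B'$, where $\eta>0$ satisfies $2^{-\epsilon}(1+\eta)<1-\eta$. Give each node the address
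\[
\pi(h,\zeta)=h^\epsilon\big((1,\dots,1)+G\zeta\big)\in\R^\mu .
\]
Distinct nodes $(h,\zeta)$ and $(h',\zeta')$ with $h\ge h'$ have addresses at least $c_1h^r$ apart, for a fixed $c_1>0$. If $h>h'$, the choice of $\eta$ separates their first coordinates by a constant times $h^\epsilon\ge h^r$. If $h=h'$, then $\zeta-\zeta'=hk$ with $0<|k|\le2R/h$, and the distance is $h^{1+\epsilon}|Gk|\ge c_0(2R)^{1-r+\epsilon}h^r$.

The remainders $g(\zeta)\bmod Mh^r$ and $g(\zeta')\bmod M(h')^r$ both lie in $[0,Mh^r)$. So the remainder is an $(M/c_1)$-Lipschitz function of the address, and extends to a gate.

\textbf{Step 3: the other operations.} Use $\lambda=h^\epsilon\in[0,1]$ as the variable, so that $h$ and $h^r$ are Lipschitz in $\lambda$. The function $\dist(a,Mh^r\Z)$ is Lipschitz in $(a,h)$ for dyadic $h\le1$. Indeed, it is $1$-Lipschitz in $a$, it lies in $[0,Mh/2]$, and $h>h'$ implies $h-h'\ge h/2$. The remaining operations are affine maps, maxima and bounded products. Thus the bracket in \eqref{eq:maxmin} agrees at the nodes with a $\mu$-formula $F_0(z,P,\lambda,\zeta)$.

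Let $\mathcal N_n$ be the set of nodes in the coordinates $(\lambda,\zeta)$, and let $\mathcal N_1$ be the same set for $n=1$. The dyadic grids are nested, so passing to the finest of $n$ scales shows that
\[
\dist((\lambda,\zeta),\mathcal N_n)=\max_j\dist((\lambda,\zeta_j),\mathcal N_1).
\]
This is a $2$-formula. The infimum of $F_0$ over $\mathcal N_n$ equals the minimum of $F_0+\Lip(F_0)\dist(\cdot,\mathcal N_n)$ over the box $[0,1]\times B'$, which proves the lemma.
\end{proof}

The three lemmas combine to give the embedding.

\begin{thm}\label{thm:main}
Let $m\ge4$ and consider a game \eqref{eq:dyn} on $\R^n$. Suppose that each of $l$ and the $g_{jk}$ either is an $(m-1)$-formula or lies in $\mathcal C^r$, where $r\ge1$ and $r>n/(m-1)$. Then for every $T>0$ and compact $Z\subset\R^n$, the game is a section on $[0,T]\times Z$ of a decoupled game of width at most $m$. In particular, width $4$ suffices in every dimension when $l$ and the $g_{jk}$ are $C^\infty$.
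\end{thm}

\begin{proof}
Replace $g_k$ by $Tg_k$ and $t$ by $t/T$, so that $T=1$. Put $\mu=m-1\ge3$ and take the front end of Lemma \ref{lem:audit}. For $z\in Z$, all attainable $\hat z$ lie in one cube. On that cube, $l$, $g_{jk}$ and $-g_{jk}$ are max-min $\mu$-formulas, by hypothesis or by Lemma \ref{lem:smooth}.

Expand the maxima and absolute values that define $e_1$, $e_2$ and $\Phi$ in \eqref{eq:Phi}. Then $\Phi$ is a minimum of finitely many terms. Each is a formula nondecreasing in $\rho$, plus at most one of $Kl(\hat z)$ and $\pm Kg_{jk}(\hat z)$. Give each term its own variables $y_a,y_a'$. Because these variables are independent,
\[
\min_a\ \max_{y_a}\ \min_{y_a'}F_a=\max_{(y_a)}\ \min_{(y_a')}\ \min_aF_a .
\]
So Lemma \ref{lem:readout} applies, and gives a decoupled game of width at most $m$. Its initial state $\iota(t,z)$ is affine. Let $W$ be its value.

Let either player follow Lemma \ref{lem:audit} up to time $3$ and Lemma \ref{lem:readout} afterwards. For Player 2, \eqref{eq:value} gives $W(T',\iota(t,z))\le V(t,z)+\epsilon$. For Player 1, \eqref{eq:upper} gives $W(T',\iota(t,z))\ge V(t,z)-\epsilon$. The game does not depend on $\epsilon$, so equality follows.
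\end{proof}

\begin{cor}\label{cor:one}
There is a single game $\mathcal G$ on $\R^4$ with the following property. Let $W_N$ be the value of the decoupled game made of $N$ copies of $\mathcal G$. Suppose that the functions $l,g_{jk}$ of a game agree with polynomials on a cube containing all trajectories from the compact set $Z$ up to time $T$. Then there are $N$, $T'$, $\kappa>0$ and an affine map $\iota$ with $V(t,z)=\kappa W_N(T',\iota(t,z))$ on $[0,T]\times Z$.
\end{cor}

\begin{proof}
For integers $n,p,q,R$, take the general polynomial game of degree $R$. Treat its coefficients as additional constant states, and clip all arguments of the polynomials to $[-R,R]$. The resulting functions are bounded $2$-formulas. Apply Theorem \ref{thm:main} with $m=4$, horizon $R$ and the cube of radius $R$. This gives countably many decoupled games, and every game in the statement is a section of one of them.

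Pad each subsystem to four states and four inputs per player. Multiply its fields and its target function by a compactly supported Lipschitz cutoff equal to $1$ on the attainable states. In each decoupled game, multiply all fields and target functions by one small constant, so that they are bounded by $1$ and are $1$-Lipschitz. This only rescales the horizon and the value. Finally, translate the countably many subsystems so that their supports are disjoint, and let $\mathcal G$ have the sums of their fields and target functions. These sums are bounded and Lipschitz. The initial state of a copy of $\mathcal G$ selects the subsystem that it represents.
\end{proof}

\subsection{Embedding Algorithm}

The proof of Theorem \ref{thm:main} turns any solver for decoupled games of width $m$ into a solver for the coupled games it covers:
\begin{enumerate}
\item Create the bid, the references and the $n(p+q+1)$ cells.
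\item Write $\Phi$ as a max-min formula. Lemma \ref{lem:smooth} is needed only for functions that are not already given by formulas.
\item Add the declaration subsystems, the judge, the clock inputs and the targets of Lemma \ref{lem:readout}.
\item Evaluate the decoupled value at $(T',\iota(t,z))$.
\end{enumerate}
The error in $V(t,z)$ is exactly the error made in the last step. When $l$ and the $g_{jk}$ are given by formulas, the number of subsystems is linear in $n(p+q+1)$ plus the total number of gates. For $\mathcal C^r$ functions it depends only on $n,p,q,r$ and $m$. The horizon and the Lipschitz constants can be large, since they involve the Gronwall factor $C_1$, but they do not depend on the accuracy sought. The reduction limits what decoupling can offer; it is not a faster way to compute $V$.

\subsection{Subsystem Dimension Comparison}

Theorem \ref{thm:main} uses width about $n/r$ for functions of finite smoothness. Adding subsystems or time cannot substantially reduce it.

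\begin{thm}\label{thm:lower}
Let $1\le r<n/m$. There is $l\in\mathcal C^r$ such that the game $\dot z=0$ with target function $l$ is not a section, on any $[0,T]\times[0,1]^n$, of a decoupled game of the form \eqref{eq:dyn} with width at most $m$. Consequently, for all $n$ and all $r\ge1$,
\[
n/r\le m^*(n,r)\le\max\{4,\lfloor n/r\rfloor+2\}.
\]
\end{thm}

\begin{proof}
The value of this game is $l$. For an integer $R$, let $\mathcal S_R$ be the set of functions $z\mapsto W(T',\iota(z))$ on $[0,1]^n$ that arise from decoupled games of width at most $m$ and affine maps $\iota$ with all parameters bounded by $R$. The parameters are the numbers of subsystems and inputs, the horizon, the coefficients of $\iota$, and the supremum norms and Lipschitz constants of the fields and target functions.

There are finitely many choices of dimensions and numbers of inputs. All relevant subsystem trajectories stay in a fixed cube. By Gronwall's inequality, changing the fields and target functions on that cube, the horizon and $\iota$ by at most $\epsilon$ changes the function by $O_R(\epsilon)$. A bounded, uniformly Lipschitz family on an $m$-dimensional cube has an $\epsilon$-net of size $\exp(O(\epsilon^{-m}))$ in the supremum norm \cite{KT59}. Hence every $\epsilon$-separated subset of the uniform closure $\overline{\mathcal S}_R$ has at most $\exp(O_R(\epsilon^{-m}))$ elements.

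Now take any ball in $\mathcal C^r$. Divide $[0,1]^n$ into $h^{-n}$ cubes of side $h$. In each cube, add to the center of the ball a rescaled smooth bump of height $\pm\eta h^r$. For a small $\eta>0$ independent of $h$, all $2^{h^{-n}}$ resulting functions lie in the ball, and they are $\eta h^r$-separated. Since $n>rm$, for small $h$ they cannot all restrict to elements of $\overline{\mathcal S}_R$.

Thus $\{l\in\mathcal C^r: l|_{[0,1]^n}\in\overline{\mathcal S}_R\}$ is closed and has empty interior. By Baire's theorem, some $l$ avoids these sets for all $R$. This proves the first claim and the lower bound. The upper bound is Theorem \ref{thm:main}.
\end{proof}

\section{Relay of Planar Subsystems}\label{sec:relay}

Let $W_i(s,x_i)$ be the value of subsystem $i$, started at the state $x_i$, when the payoff is $l_i$ at the fixed time $s$. Theorem 1 of \cite{CT15} asserts that the full value equals $\max_iW_i(s,x_i)$ at a suitable time $s$, and the algorithm there returns
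\begin{equation}\label{eq:CT}
\min_{s\in[0,T]}\ \max_iW_i(s,x_i).
\end{equation}
If Player 1 has no input, \eqref{eq:CT} is exact: the minimum over time commutes with the infimum over $d$, and the subsystem inputs are independent. A single gap from Lemma \ref{lem:readout} shows what happens otherwise.

Let $N\ge1$, $\Theta=6N+8$ and $T=2\Theta$. Take one scalar subsystem and $N$ planar ones:
\[
\begin{aligned}
&\dot\theta_0=1, && l_0=|\theta_0-\Theta|-2N,\\
&\dot h_i=0,\quad\dot\theta_i=1+\tfrac12\min\{1,(|\theta_i-\Theta|-4)_+\}\,u_i, && l_i=h_i+2-|\theta_i-\Theta| .
\end{aligned}
\]
Clip the target functions to $[-1,1]$, start the clocks at $0$, and let $|h_i|<1$. Player 1 can make each $\theta_i$, $i\ge1$, pass $\Theta$ at any time within $2N+1$ of $\Theta$.

\subsection{Reachable Set}

At a level $\lambda\in(-1,1]$, there is one gap of radius $2N+\lambda$, and there are $N$ shifts of radii $2+h_i-\lambda$. As in Lemma \ref{lem:readout}, comparing lengths gives the value
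\begin{equation}\label{eq:relay}
W=\frac{h_1+\dots+h_N}{N+1}.
\end{equation}
On the other hand, $W_i(s,x_i)=1$ for $i\ge1$ when $|s-\Theta|\le2N+1$, and $W_0(s,x_0)=1$ at all other times. So $\max_iW_i(s,x_i)=1$ for every $s$. Theorem 1 of \cite{CT15} therefore fails as stated, and \eqref{eq:CT} labels as safe all of these states with $\sum_ih_i\le0$, although they lie in the reachable set.

\subsection{Number of Parameters}

Replacing the time in \eqref{eq:CT} by a bounded number of parameters does not repair the formula. Suppose that \eqref{eq:relay} equals $\min_{s\in[0,1]^k}\max_iA_i(s,h_i)$ on $(-1,1)^N$, where the $A_i$ are any functions that are $L$-Lipschitz in $s$. Let $h$ and $h'$ have zero sum, with minimizers $s$ and $s'$. Evaluating the formula at their coordinatewise maximum, with the parameter $s$, gives
\[
\frac{1}{2(N+1)}\sum_i|h_i-h_i'|\le L|s-s'| .
\]
So an $(N-1)$-dimensional set is a Lipschitz image of a subset of $[0,1]^k$, which forces $k\ge N-1$.

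\section{Conclusions and Future Work}

We have shown that independent subsystems, linked only by the requirement that they be in their targets simultaneously, can reproduce coupled dynamics exactly. On compact sets of states and horizons, every smooth input-affine game with box-constrained inputs is a section of a decoupled game with Lipschitz subsystems of dimension at most four. An exact method for all decoupled games of that width must therefore solve all of these games, so a more specialized method needs assumptions beyond decoupling. For $\mathcal C^r$ games on $\R^n$, the required width is $n/r$ up to an additive constant.

We do not know whether width $2$ or $3$ suffices for smooth games, or the exact value of $m^*(n,r)$. Both theorems concern input-affine dynamics; general dependence on the inputs remains open.

\end{document}
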